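# How Many Centers Does a Square Exponential Kernel Need to Resolve a Curved Shock?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the model behind the kernel PDE solver of Xu et al. (2025) can be made at a curved shock. In their experiments, that model is a sum of translates of one square exponential (SE) kernel, centered on a Cartesian grid. We consider smooth solutions in $d\ge2$ variables with a layer of width $\nu$ along a hypersurface, assume that the jump and the Gaussian curvature are both nonzero at some point, and ask for $L^2$ error $O(\sqrt\nu)$. Every Cartesian grid then needs order $\nu^{-d}$ points. If the RKHS norm is polynomial in $1/\nu$, so does every other point set, for all length-scales. Without a norm bound, the optimal count drops to $\nu^{-d/2+o(1)}$. More generally, for norm at most $e^B$ with $B\ge d\log(1/\nu)$, it equals $\nu^{-d+o(1)}\min(B,1/\nu)^{-d/2}$. The lower bounds hold for every loss and optimizer. The upper bounds are existence results for the model, with centers allowed outside the domain. All results apply to an explicit solution of the viscous Burgers' equation.

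## 1 Introduction

Kernel methods solve a nonlinear partial differential equation (PDE) by searching a reproducing kernel Hilbert space (RKHS) for a function of small norm that fits the equation at collocation points (Chen et al., 2021; Batlle et al., 2023). Recently, Xu et al. (2025) made this approach much cheaper. They restrict the search to plain kernel translates and place the points on a grid, which turns the Gram matrix into a Kronecker product. This lets them use up to 120,000 points on Burgers' equation with viscosity $0.001$.

A shock, however, occupies a tiny part of the domain. Such large point sets might be a price paid for the grid, or they might be forced by the kernel. The existing error bounds, which are stated in terms of fill distances, cannot distinguish the two possibilities. An answer must allow nearly colliding centers, huge coefficients, and length-scales tuned to the viscosity.

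This work gives the answer for the SE kernel and smooth curved layers of width $\nu$ in $d\ge2$ variables (Assumption 4.1), at $L^2$ error $O(\sqrt\nu)$.

- **Lower Bounds:** Cartesian grids need order $\nu^{-d}$ points. Arbitrary centers need order $\nu^{-d/2}$. At polynomially bounded RKHS norm they again need order $\nu^{-d}$, so in that regime a uniform grid is optimal up to a constant factor.

- **Construction:** We attain $\nu^{-d/2-o(1)}$ with real translates of a single isotropic kernel. The main step converts modulated Gaussians into ordinary ones at nearly no increase in number, under a two-dimensional covering condition.

- **Trade-off:** We find the sharp exponent for all intermediate norm bounds. Up to factors $\nu^{o(1)}$, allowing norm $e^B$ divides the number of centers by $B^{d/2}$, until $B$ reaches $1/\nu$.

The construction concerns what the model can represent. We do not claim that the optimization problem of Xu et al. selects it.

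## 2 Background

Consider a PDE $\mathcal P(u)=f$ on a bounded open set $\Omega\subset\mathbb R^d$, with boundary conditions. Time, if present, is one of the $d$ variables. Given points $\mathcal M=\{x_1,\dots,x_M\}$ with Gram matrix $\mathbf K$, the solver SKS of Xu et al. (2025) uses the model

$$u(x)=\kappa(x,\mathcal M)\mathbf K^{-1}\boldsymbol\eta=\sum_{j=1}^Mc_j\kappa(x,x_j).\tag{1}$$

It minimizes the RKHS norm under a constraint, or a penalty, on the residuals. For a fixed stable PDE whose solution lies in the RKHS, they give an error bound of order $h^\rho$, where $h\lesssim M^{-1/d}$ is the fill distance and $\rho$ depends on regularity. Their experiments use

$$\kappa_\Sigma(x,y)=\exp\left(-\tfrac12(x-y)^\top\Sigma^{-1}(x-y)\right)$$

with a tuned diagonal matrix $\Sigma$. The solver of Chen et al. (2021), which they call DAKS, also includes derivatives of the kernel at the points.

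Both implementations add a nugget $\lambda>0$. Replacing $\mathbf K$ by $\mathbf K+\lambda I$ in (1) bounds the squared RKHS norm by $|\boldsymbol\eta|^2/(4\lambda)$. Doing so in each Kronecker factor bounds it by $|\boldsymbol\eta|^2/(4\lambda)^d$. Hence the norm is polynomial in $1/\nu$ whenever $|\boldsymbol\eta|$ and $1/\lambda$ are.

## 3 Our Framework

We give the model every available freedom. For any positive definite $\Sigma$, let $\mathcal U_\Sigma$ be the RKHS of $\kappa_\Sigma$. Let $\mathcal G_M(\Sigma)$ consist of all sums (1) with at most $M$ terms, arbitrary centers in $\mathbb R^d$, and arbitrary real coefficients.

Given targets $u_\nu$ and a fixed $\gamma>0$, define $M(\nu,B)$ as the least $M$ for which some $\Sigma$ and some $u\in\mathcal G_M(\Sigma)$ satisfy $\|u\|_{\mathcal U_\Sigma}\le e^B$ and

$$\|u-u_\nu\|_{L^2(\Omega)}\le\gamma\sqrt\nu.\tag{2}$$

We allow $B=\infty$. The level $\sqrt\nu$ is the order of the error made by displacing a shock by its own width.

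**Two Competing Costs.** Suppose the kernel has length-scale $\ell\le1$. We show that the smooth part of the solution costs at least order $\ell^{-d}$ centers, and the shock at least order $(\ell/\nu)^d$. Both estimates come from one integral operator whose rank is at most $M$. They balance at $\ell=\sqrt\nu$. A norm bound $e^B$ with $B\ll1/\nu$ forces $\ell\lesssim\nu\sqrt B$, which prevents this balance.

**Real Centers.** Put $g(x)=e^{-|x|^2/2}$. For $z=a+ib\in\mathbb C^d$, define the wave packet

$$\Phi_z(x)=e^{ib\cdot(x-a)}g(x-a).$$

Up to normalization, it is a Gaussian with complex center. Rescaled packets achieve the balance above, but they do not belong to the model. We organize them into trees and pass a rational curve near all the leaves of each tree. Interpolation along the real part of this curve then recovers all those packets from shared real centers.

## 4 Complexity Analysis

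**Assumption 4.1.** Let $d\ge2$ and $u_\nu(x)=U(x,\phi(x)/\nu)$, where $U\in C^\infty(\mathbb R^d\times\mathbb R)$ and $\phi\in C^\infty(\mathbb R^d)$ are real and independent of $\nu$.

- *(C1) (Regularity of the layer)* $U(x,s)$ vanishes for $x$ outside a compact set $\Omega'$, and $\nabla\phi\ne0$ on $\Gamma=\{\phi=0\}\cap\Omega'$. The functions $\partial_x^\alpha U$ and $(1+|s|)^q\partial_x^\alpha\partial_s^kU$ are bounded for all $\alpha,q$ and all $k\ge1$.
- *(C2) (A curved jump)* Write $U_\pm(x)=U(x,\pm\infty)$. At some $x_0\in\Gamma\cap\Omega$, we have $U_+(x_0)\ne U_-(x_0)$, and all principal curvatures of $\Gamma$ are nonzero.

Let $u_0$ equal $U_\pm$ where $\pm\phi>0$. The functions $U_\pm$ are smooth, and the coarea formula gives

$$\|u_\nu-u_0\|_{L^2}\le C\sqrt\nu,\qquad\|\nabla u_\nu\|_{L^2}\le C/\sqrt\nu.\tag{3}$$

Throughout, $L=\log(1/\nu)$ and $\nu$ is sufficiently small. The threshold for $\nu$ and the constants $c,C>0$ may depend on $U,\phi,\Omega,\gamma$ and on any fixed exponents. They do not depend on $B$, $\Sigma$, or the centers.

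**Theorem 4.2 (Lower bounds).** *Suppose Assumption 4.1 holds.*

1. *For every $B\in[L,\infty]$, we have $M(\nu,B)\ge c\,\nu^{-d}\min(B,1/\nu)^{-d/2}$.*
2. *For every fixed $A\ge1$, we have $M(\nu,AL)\ge c\,\nu^{-d}$.*
3. *If (1) satisfies (2) with any continuous product kernel on any Cartesian grid of size $m_1\times\dots\times m_d$, then $m_i\ge c/\nu$ for every $i$.*

These bounds also cover DAKS with the SE kernel. Indeed, a combination of kernel derivatives of order at most $q$ at $M$ points is a limit in $\mathcal U_\Sigma$, and hence uniformly, of finite differences on at most $(q+1)^dM$ points. These points form a Cartesian grid if the original ones do.

**Theorem 4.3 (Upper bounds).** *Suppose Assumption 4.1 holds.*

1. *Some sum (1), with an isotropic SE kernel on a uniform grid of at most $C\nu^{-d}$ points, satisfies (2) and has RKHS norm at most $\nu^{-d}$.*
2. *Fix $\theta,p>0$. For all small $\nu$ and every $K\in[1,\nu^{-1/2}]$, put $\Sigma=(K\nu)^2I$. There is $u\in\mathcal G_M(\Sigma)$ with*
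$$M\le\nu^{-\theta}(K\nu)^{-d},\qquad\log\|u\|_{\mathcal U_\Sigma}\le\nu^{-\theta}K^2,\qquad\|u-u_\nu\|_{C^2(\mathbb R^d)}\le\nu^p.$$

**Corollary 4.4.** *Under Assumption 4.1, uniformly for $B\in[dL,\infty]$,*

$$M(\nu,B)=\nu^{-d+o(1)}\min(B,1/\nu)^{-d/2}.$$

*For fixed $A\ge d$, we have $M(\nu,AL)\asymp\nu^{-d}$. Moreover, the $L^2(\Omega)$ distance from the discontinuous function $u_0$ to $\bigcup_\Sigma\mathcal G_M(\Sigma)$ is $M^{-1/d+o(1)}$.*

Theorem 4.3(2) rests on the following result, which does not involve a PDE.

**Proposition 4.5 (Real centers).** *For every $\theta>0$ there is $C=C(d,\theta)$ with the following property. Let $K\ge2$ and $0<\delta<1/2$. Let $Z\subset\mathbb C^d$ have at most $S$ elements, all with $|\operatorname{Im}z|\le K$. Suppose that $Z$ is covered by at most $S/R^2$ balls of radius $R$, for each $R\in[1,K]$. Then there is $X\subset\mathbb R^d$ with*

$$|X|\le CSK^\theta\log^C(K/\delta)$$

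*such that every $z\in Z$ admits complex coefficients satisfying*

$$\Big\|\Phi_z-\sum_{x\in X}c_xg(\cdot-x)\Big\|_{C^2(\mathbb R^d)}\le\delta,\qquad\sum_{x\in X}|c_x|\le\exp\left(CK^{2+\theta}\log^C(K/\delta)\right).$$

The proofs are given in Appendices A–C.

## 5 Related Work

The closest upper bounds concern Gaussians with individually chosen widths. Hangelbroek and Ron (2010) show that isotropic Gaussians match the rates of nonlinear wavelet approximation. For a jump across a hypersurface, this yields the $L^2$ rate $M^{-1/(2d-2)+o(1)}$. Corollary 4.4 matches that exponent for $d=2$ and improves it for every $d\ge3$, using only one width. Erb et al. (2019) obtain $M^{-1}\log^{3/2}M$ in the plane when each Gaussian has its own covariance. Our lower bound shows that a shared covariance, as in (1), cannot beat $M^{-1/2}$ there.

Bounding the number of Gaussians by a rank is an established idea. The operator in Lemma A.1 is a localized form of the Hankel operators on Fock space studied by Janson et al. (1987). Rank arguments have been applied to Gaussian mixtures by Ma et al. (2024), to coherent states by Cottier and Chabaud (2026), and to colliding centers by Fernández and Zuazua (2026). We combine this idea with curvature to obtain bounds that are uniform in $\Sigma$. Theorem 4.2(3) adapts the familiar obstruction to low-rank approximation of moving jumps (Ohlberger and Rave, 2016).

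Wave packets at the square-root scale go back to Córdoba and Fefferman (1978); see also Demanet and Ying (2007). Replacing them by real translates is the main difficulty. On the line, a sum $w$ of $M$ real translates of $g$ obeys $\|w'\|_2\le C\sqrt M\|w\|_2$ (Erdélyi, 2006), so even one packet of frequency $K$ requires order $K^2$ centers for approximation in $H^1$. Proposition 4.5 lets about $K^2$ packets share that cost. Clustered collinear centers were used by Calcaterra and Boldt (2008), and recently to disprove isotropic Bernstein inequalities (arXiv:2612.06542). Our clusters lie on rational curves of high degree. Theorem 4.3(1) uses a standard lattice scheme, as in Hangelbroek and Ron (2010, Section 2).

## 6 Example

**The Burgers' Equation.** Consider $u_t+uu_x=\nu u_{xx}$ on $\Omega=(-2,2)\times(1,2)$. The Cole–Hopf transform of the heat solution $1+t^{-1/2}e^{(t-x^2)/(4t\nu)}$ is the classical N-wave (Whitham, 1974),

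$$u_\nu(x,t)=\frac{x/t}{1+\sqrt t\,\exp\big((x^2-t)/(4t\nu)\big)}.$$

Take $\phi=(x^2-t)/(4t)$ and $U=(x/t)/(1+\sqrt t\,e^s)$ near $\overline\Omega$. Cut off $U$ outside this neighborhood and extend $\phi$ smoothly. The shock follows the parabola $t=x^2$ and has jump size $|x|/t$, so Assumption 4.1 holds. The optimal counts for (2) are as follows.

| Centers | RKHS norm | Optimal number of centers |
|---|---|---|
| Cartesian grid, diagonal $\Sigma$ | unrestricted | $\asymp\nu^{-2}$ |
| arbitrary | at most $\nu^{-A}$, fixed $A\ge2$ | $\asymp\nu^{-2}$ |
| arbitrary | at most $\exp(\nu^{-\sigma})$, $0<\sigma\le1$ | $\nu^{-2+\sigma+o(1)}$ |
| arbitrary | unrestricted | $\nu^{-1+o(1)}$ |

In the last two rows, the $C^2$ estimate also makes the PDE and boundary residuals uniformly smaller than any prescribed power of $\nu$.

## 7 Conclusion

For the curved layers considered here, moving the centers of an SE kernel off the grid saves at most a constant factor while the RKHS norm stays polynomial. Larger norms permit larger savings, according to Corollary 4.4. The savings stop at the square root of the grid size.

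# Appendix

We use $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and identify integral kernels with their operators on $L^2$. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_{\rm HS}$.

## A Proof of Theorem 4.2

Let $Q_j$ be the closed ball of radius $jr$ about $x_0$. Fix $r\le1$ so small that $Q_3\subset\Omega$, that $|U_+-U_-|\ge c$ on $Q_3$, and that $\Gamma$ has nonzero Gaussian curvature there. The unit normals to $\Gamma\cap Q_{1/2}$ then contain an open subset of the sphere.

Let $\ell_1^2\ge\dots\ge\ell_d^2$ be the eigenvalues of $\Sigma$, and put

$$V=\prod_i\min(\ell_i,1).$$

**Lemma A.1.** *If $w\in\mathcal G_M(\Sigma)$, and $\psi$ is bounded and supported in $Q_1$, then*

$$\Big|\int w\psi\Big|\le C\sqrt M\,\|w\|_{L^2(Q_2)}\min\left\{V^{1/2}\|\psi\|_\infty,\ V^{-1/2}\|\widehat\psi\|_\infty\right\}.$$

*Proof.* Work in the principal axes of $\Sigma$. Define

$$G(s)=e^{-s^\top\Sigma^{-1}s/8},\qquad H_w(x,y)=w\left(\tfrac{x+y}2\right)G(x-y)\quad(x,y\in Q_2).$$

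The parallelogram identity gives

$$\kappa_\Sigma\left(\tfrac{x+y}2,z\right)G(x-y)=\kappa_{2\Sigma}(x,z)\kappa_{2\Sigma}(y,z),$$

so $H_w$ has rank at most $M$. Changing variables to $(x+y)/2$ and $x-y$ gives $\|H_w\|_{\rm HS}^2\le CV\|w\|_{L^2(Q_2)}^2$. Its trace norm is therefore at most $C\sqrt{MV}\|w\|_{L^2(Q_2)}$.

Fix a nonzero smooth bump $\Theta_0\ge0$ supported in $\{|s|\le r\}$, and let $\Theta(s)=\Theta_0\big((s_i/\min(\ell_i,1))_i\big)$. Then

$$\int G\Theta\ge cV,\qquad\int\Theta\le CV,\qquad\|\widehat\Theta\|_1\le C.$$

The kernel $T(x,y)=\psi(\frac{x+y}2)\Theta(x-y)$ is supported in $Q_2\times Q_2$, and $\iint H_wT=\int w\psi\cdot\int G\Theta$. Trace duality yields

$$\Big|\int w\psi\Big|\le C\sqrt{M/V}\,\|w\|_{L^2(Q_2)}\|T\|_{\rm op}.$$

Schur's test gives $\|T\|_{\rm op}\le CV\|\psi\|_\infty$. Also, the kernel $\psi(\frac{x+y}2)$ has operator norm $2^d\|\widehat\psi\|_\infty$, which is unchanged by multiplication by $e^{i\xi\cdot(x-y)}$. Fourier inversion of $\Theta$ thus gives $\|T\|_{\rm op}\le C\|\widehat\psi\|_\infty$. ∎

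Now let $u$ satisfy (2). By (3), $\|u-u_0\|_{L^2(\Omega)}\le C\sqrt\nu$. For a unit vector $\mathbf e$, set

$$h=\Lambda\nu,\qquad w=u(\cdot+h\mathbf e)-u,\qquad w_0=u_0(\cdot+h\mathbf e)-u_0,$$

where $\Lambda\ge1$ will be a large constant. On $Q_2$, with constants independent of $\Lambda$ and $\mathbf e$,

$$\|w-w_0\|_2^2\le Ch/\Lambda,\qquad|w_0|\le C\mathbf 1_{\{|\phi|\le Ch\}}+Ch,\qquad\|w\|_2^2\le Ch.\tag{4}$$

Furthermore, $|w_0(x)|\ge c$ whenever $x$ and $x+h\mathbf e$ lie on opposite sides of $\Gamma$. In Steps 1–4 we have $u\in\mathcal G_M(\Sigma)$, and so $w\in\mathcal G_{2M}(\Sigma)$.

**Step 1.** We first bound the cost of the smooth part. Apply Lemma A.1 to $u$ with $\psi=u_0\mathbf 1_{Q_1}$. Since $\int u\psi\ge c$ and $\|u\|_{L^2(Q_2)}\le C$,

$$M\ge c/V.\tag{5}$$

**Step 2.** Next, we bound the cost of the shock. Take $\mathbf e$ in the direction of $\nabla\phi(x_0)$. In orthonormal coordinates $(x',s)$ with last axis $\mathbf e$, the surface is locally a graph $s=\zeta(x')$.

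Choose a nonzero smooth bump $\chi(x')\ge0$ with small support. Choose $\omega$ to be the $d$-th derivative of a function in $C_c^\infty(\mathbb R)$, with $\int_{-1}^0\omega=1$. Put

$$\psi(x',s)=\chi(x')\,\omega\big((s-\zeta(x'))/h\big).$$

Then $\|\psi\|_2\le C\sqrt h$ and

$$\int w_0\psi=h\int\chi(x')(U_+-U_-)(x',\zeta(x'))\,dx'+O(h^2).$$

By (4), $|\int w\psi|\ge ch$ when $\Lambda$ is large.

A smooth compactly supported density on a hypersurface of nonzero Gaussian curvature has Fourier transform $O(|\xi|^{-(d-1)/2})$ (Stein, 1993, Chapter VIII, §3). Since $|\widehat\omega(\tau)|\le C|\tau|^{(d-1)/2}$, it follows that

$$|\widehat\psi(\xi)|\le Ch\,|\widehat\omega(h\xi_d)|\,|\xi|^{-(d-1)/2}\le Ch^{(d+1)/2}.$$

Lemma A.1 gives $h\le C\sqrt{M/V}\,h^{1/2}h^{(d+1)/2}$, that is, $M\ge cV\nu^{-d}$. Multiplying by (5), we obtain

$$M\ge c\,\nu^{-d/2}.\tag{6}$$

**Step 3.** Suppose $\|u\|_{\mathcal U_\Sigma}\le e^B$ with $L\le B\le c_1/\nu$, where $c_1$ is a small constant. We show that

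$$\ell_1\le C\nu\sqrt B.\tag{7}$$

Let $\mathbf e$ be a unit eigenvector for $\ell_1^2$. Some normal $n$ to $\Gamma\cap Q_{1/2}$ satisfies $|n\cdot\mathbf e|\ge c$, uniformly in $\mathbf e$. Hence a part of $\Gamma\cap Q_1$ is a graph over a disc of radius $c$ in $\mathbf e^\perp$. Let $\mathcal S$ be the set of points $x+s\mathbf e$ with $x$ on this graph and $-h<s<0$. For large $\Lambda$, (4) gives $\int_{\mathcal S}w^2\ge ch$.

By the reproducing property and $(2k-1)!!\le k^k$,

$$|\partial_{\mathbf e}^kw|\le2e^B\sqrt{(2k-1)!!}\;\ell_1^{-k}\le2e^B(\sqrt k/\ell_1)^k.$$

Take $k=\lceil B\rceil$ and $\rho=\min(r,e^{-4}\ell_1\sqrt k)$. On each segment $\{x+s\mathbf e:|s|\le\rho\}$ centered on the graph, $w$ differs from its Taylor polynomial $P$ of degree $k-1$ by at most $2e^{B-3k}\le2\nu^2$.

The orthonormal Legendre polynomials are uniformly bounded on $[-\frac12,\frac12]$, so

$$\sup_{|s|\le\rho/2}P(s)^2\le\frac{Ck}\rho\int_{-\rho}^\rho P^2.$$

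If $\rho\ge2h$, integrating over the disc and using (4) gives

$$ch\le\int_{\mathcal S}w^2\le Ch\left(hk/\rho+k\nu^4\right).$$

Since $k\nu^4\to0$, we get $\rho\le Chk$. This also holds when $\rho<2h$. For small $c_1$ we have $Chk<r$, so $\rho=e^{-4}\ell_1\sqrt k$, and (7) follows.

Now (5) and (7) give $M\ge c\nu^{-d}B^{-d/2}$. For $B>c_1/\nu$ we use (6). This proves part 1.

**Step 4.** For $B=AL$, we recover the missing logarithm. By (7), $\ell_1\le C\nu\sqrt L\le\sqrt\nu$.

One of $U_\pm(x_0)$ is nonzero. Hence there is a cube $Q\subset Q_1$ of fixed side length, aligned with the axes of $\Sigma$, on which $u_0$ is smooth and $|u_0|\ge c$. Let $T_0$ have kernel $G(x-y)$ on $Q\times Q$. The kernel $H_u(x,y)/u_0(x)$ has rank at most $M$, and its squared Hilbert–Schmidt distance from $T_0$ is at most

$$C\int G(s)^2(\nu+|s|^2)\,ds\le CV\nu.\tag{8}$$

For $\tau\ge1$, consider the span of the Dirichlet sine modes of $Q$ with indices $1\le k_i\le\tau/\ell_i$. Its dimension is $n\ge(\tau/2)^d/V$. A unit vector $f$ in this span, extended by zero, lies in $H^1$ and satisfies $\sum_i\ell_i^2\|\partial_if\|_2^2\le C\tau^2$. Since $\widehat G(\xi)=(8\pi)^{d/2}Ve^{-2\sum\ell_i^2\xi_i^2}$, Jensen's inequality gives

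$$\langle T_0f,f\rangle\ge cVe^{-C\tau^2}.$$

Thus $T_0$ has at least $n$ eigenvalues above this bound. If $M\le n/2$, its squared Hilbert–Schmidt distance from every operator of rank at most $M$ is at least $cVe^{-2C\tau^2}$. This contradicts (8) when $\tau$ is a sufficiently small multiple of $\sqrt L$. Therefore

$$M\ge cL^{d/2}/V\ge c\nu^{-d},$$

which proves part 2.

**Step 5.** Finally, consider a product kernel on a grid, and fix $i$. At some point of $\Gamma\cap Q_{1/2}$, both $\partial_i\phi$ and $\partial_j\phi$ are nonzero, for some $j\ne i$. Choose a small coordinate box around this point on which both stay bounded away from zero.

Let $\mathbf e$ be the $i$-th coordinate vector. On this box, regard $w$ and $w_0$ as kernels between $x_i$ and the remaining variables. Then $w$ has rank at most $m_i$. We have $\|w_0\|_{\rm HS}^2\ge ch$, while (4) and Schur's test give $\|w_0\|_{\rm op}\le Ch$. Hence

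$$Ch/\Lambda\ge\|w-w_0\|_{\rm HS}^2\ge ch-Cm_ih^2.$$

Taking $\Lambda$ large gives $m_i\ge c/\nu$. ∎

## B Proof of Proposition 4.5

Here $\|\cdot\|$ is the norm of the complex Banach space $C_b^2(\mathbb R^d)$. Constants depend only on $d$ and $\theta$.

**Step 1.** We reduce the problem to a tree. Put $J=\lceil2/\theta\rceil$ and $\beta=\lceil K^{1/J}\rceil$. Then $\beta^2\le4K^\theta$ and $K\le\beta^J\le2^JK$. After enlarging $K$ and $S$ by constant factors, we may assume that $K=\beta^J$ and that, for $1\le i\le J$, the set $Z$ meets at most $S\beta^{-2i}$ of the half-open lattice cubes of side $\beta^i$ in $\mathbb C^d=\mathbb R^{2d}$.

Call the points of $Z$ groups of level zero. Inside each cube of side $\beta^i$, collect the groups of level $i-1$, $\beta^2$ at a time, into groups of level $i$. Fill the last group by repetition. The number $N_i$ of groups of level $i$ satisfies

$$N_i\le\beta^{-2}N_{i-1}+S\beta^{-2i},\qquad\text{so}\qquad N_J\le(J+1)S/K^2.$$

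Label each group by one of its points, except that a group of level $J$ receives the real part of one of its points. We obtain $N_J$ full $\beta^2$-ary trees of depth $J$ with real root labels. The labels of a vertex $v$ of depth $j$ and of its parent $v^-$ satisfy

$$|z_v-z_{v^-}|\le R_j:=(1+\sqrt{2d})\beta^{J-j+1}.$$

It now suffices to approximate the leaf packets of one tree using $C\beta^2K^2\log^J(K/\delta)$ real centers, with coefficient sums at most $\exp(C\beta^2K^2\log^{J+1}(K/\delta))$. By translation, assume that the root label is $0$.

**Step 2.** We symmetrize the tree and attach an exponent to each vertex. Let $m=2\beta^2$ and $W=\{\omega:\omega^m=-1\}$. This set consists of $\beta^2$ conjugate pairs, which we identify with the $\beta^2$ choices of a child.

A word $v=(\omega_1,\dots,\omega_j)\in W^j$, with $1\le j\le J$, thus determines a vertex. Let $z_v$ be its label if $\operatorname{Im}\omega_1>0$, and the conjugate of its label otherwise. Set $z_\emptyset=0$. Every original leaf label occurs, the bounds $R_j$ still hold, and $z_{\bar v}=\overline{z_v}$.

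Write $a_v=\operatorname{Re}z_v$. Using the bilinear dot product, define

$$\lambda_v(x)=(z_v-z_{v^-})\cdot\left(x-\tfrac12(a_v+a_{v^-})\right),\qquad q_\emptyset=-\tfrac12|x|^2,\qquad q_v=q_{v^-}+\lambda_v.$$

By induction, $\operatorname{Re}q_v=-\frac12|x-a_v|^2$ and $\nabla q_v=z_v-x$. Hence $e^{q_v}$ is a unimodular multiple of $\Phi_{z_v}$. There are $O(K^2)$ words, all labels are $O(K)$, and each affine function $\lambda_v$ has coefficients $O(K^2)$.

**Step 3.** We construct the rational curve. Put

$$\varepsilon=c_0\delta K^{-9},\qquad\mathcal L=\log(1/\varepsilon),$$

where $c_0>0$ is a sufficiently small constant. The constants in the estimates involving $\varepsilon$ and $\mathcal L$ do not depend on $c_0$.

Define polynomials in a complex variable $t$ by

$$y_0=t,\qquad s_j=y_{j-1}/\varepsilon,\qquad y_j=(s_j^m+1)/\varepsilon\quad(1\le j\le J).$$

Thus $\deg y_j=m^j$. The recursion gives

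$$|y_j|\le2\ \Rightarrow\ |y_i|\le2\varepsilon\ \ (i<j),\qquad|y_j|\ge\tfrac12\ \Rightarrow\ |y_i|\ge1/\varepsilon\ \ (i>j).\tag{9}$$

It also gives $2+|y_i|\le\varepsilon^{-2m}(2+|y_{i-1}|)^m$, and therefore

$$\log(2+|y_i|)\le m^{i-j}\big(\log(2+|y_j|)+4\mathcal L\big)\qquad(i>j).\tag{10}$$

Let $D=\{t:|1-y_j(t)|\ge\frac12\text{ for }1\le j\le J\}$. For $\omega\in W$, set

$$\chi_{j,\omega}(t)=\frac{s_j^m+1}{m\omega^{m-1}(s_j-\omega)}\cdot\frac1{1-y_j}.$$

The first factor is a Lagrange basis polynomial for the nodes $W$, so $\sum_\omega\chi_{j,\omega}=(1-y_j)^{-1}$. On $D$ we have $|y_j|\le3|1-y_j|$, and hence

$$|\chi_{j,\omega}|\le\frac{3\varepsilon}{m|s_j-\omega|}.$$

Let $\omega_j(t)$ be an element of $W$ nearest to $s_j(t)$. Every other element is at distance at least $\sin(\pi/m)\ge2/m$ from $s_j(t)$. Consequently,

$$\chi_{j,\omega}=\frac{\mathbf 1[\omega=\omega_j(t)]}{1-y_j}+O(m\varepsilon)\qquad\text{on }D.\tag{11}$$

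Now define functions of $x\in\mathbb R^d$ by

$$E(t)=q_\emptyset+\sum_{j=1}^J\ \sum_{v=(\omega_1,\dots,\omega_j)}\lambda_v\prod_{i\le j}\chi_{i,\omega_i}(t),\qquad F(t)=e^{E(t)}.$$

The map $F$ is holomorphic near $D\cup\{\infty\}$, with values in $C_b^2$.

Write $\simeq$ for equality up to an affine function of $x$ with coefficients $O(K^6\varepsilon)$. For any word $v$, such a function is bounded by $CK^7\varepsilon(1+|x-a_v|)$. With $v_j(t)=(\omega_1(t),\dots,\omega_j(t))$, estimate (11) and $m\le2K^2$ yield

$$E(t)\simeq q_\emptyset+\sum_{j=1}^J\lambda_{v_j(t)}\prod_{i\le j}(1-y_i)^{-1}\qquad(t\in D).\tag{12}$$

We evaluate this at three kinds of points.

*(a) Real points.* If $t\ge1$, then (9) gives $t\in D$ and $E(t)\simeq q_\emptyset$. The terms of $E(t)$ indexed by $v$ and $\bar v$ are conjugate, so $E(t)$ is real. Therefore

$$F(t)=A_t\,g(\cdot-x_t),\qquad x_t\in\mathbb R^d,\quad0<A_t\le C.$$

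*(b) Leaves.* Given $v=(\omega_1,\dots,\omega_J)$, start from $y_J=0$ and solve the recursion backwards by

$$s_j=\omega_j(1-\varepsilon y_j)^{1/m},\qquad y_{j-1}=\varepsilon s_j,$$

using the principal root. This produces $t_v\in D$ with $v_J(t_v)=v$ and $|y_j(t_v)|\le2\varepsilon$ for $0\le j\le J$. By (12), $E(t_v)\simeq q_v$. Two derivatives in $x$ cost a factor $O(K^2)$, so

$$\|F(t_v)-e^{q_v}\|\le CK^9\varepsilon.\tag{13}$$

*(c) Boundary points.* If $t\in\partial D$, then $|1-y_j|=\frac12$ for some $j$. By (9) and (12), we have $|t|\le2\varepsilon$ and

$$E(t)\simeq q_{v^-}+\lambda_v/(1-y_j),\qquad v=v_j(t).$$

Since $|\lambda_v(x)|\le R_j(|x-a_{v^-}|+R_j)$, we get $\operatorname{Re}E(t)\le CR_j^2-\frac14|x-a_{v^-}|^2$. Thus

$$\|F(t)\|\le CK^2e^{CR_j^2}.\tag{14}$$

**Step 4.** We build a polynomial that damps $F$ on $\partial D$ but not at the leaves. For a large constant $C_1$, define successively for $j=J,\dots,1$

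$$k_j=\Big\lceil C_1\Big(R_j^2+\mathcal L+\mathcal L\sum_{i>j}k_im^{i-j}\Big)\Big\rceil,\qquad P=\prod_{j=1}^J(1-y_j)^{k_j}.$$

At every depth, $m^jR_j^2\le C\beta^2K^2$. Downward induction gives $k_jm^j\le C\beta^2K^2\mathcal L^{J-j+1}$, so

$$n:=\deg P\le C\beta^2K^2\mathcal L^J.\tag{15}$$

In particular, $n\varepsilon\le CK^4\sqrt\varepsilon\le\frac18$ for small $c_0$. It follows that $|P(t_v)|\ge(1-2\varepsilon)^n\ge\frac34$ at every leaf.

At a boundary point as in (c), estimates (9) and (10) give

$$\log|P(t)|\le2n\varepsilon-k_j\log2+C\mathcal L\sum_{i>j}k_im^{i-j},$$

where $C$ does not depend on $C_1$. Combining this with (14) and $\log K\le\mathcal L$, and choosing $C_1$ large, we obtain

$$|P(t)|\,\|F(t)\|\le\varepsilon\qquad(t\in\partial D).\tag{16}$$

**Step 5.** We interpolate at the real parameters $1,\dots,n$. Let $\Pi(t)=\prod_{k=1}^n(1-t/k)$. On the disc $|t|\le2\varepsilon$, we have $\frac34\le|\Pi|\le\frac43$. At the nodes, by direct calculation and (10),

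$$|\Pi'(k)|=\frac{(k-1)!(n-k)!}{n!}\ge4^{-n},\qquad|P(k)|\le e^{Cn\mathcal L}.$$

Let $\mu$ be a bounded linear functional on $C_b^2$, and put $f=\mu\circ F$. The function

$$\frac{f(t)P(t)}{\Pi(t)}-\sum_{k=1}^n\frac{f(k)P(k)}{\Pi'(k)(t-k)}$$

is holomorphic near $D\cup\{\infty\}$, because its poles cancel and $\deg P=\deg\Pi$. Its modulus at $t_v$ is therefore at most its maximum on $\partial D$. Both $t_v$ and $\partial D$ lie in $|t|\le2\varepsilon$, so (16) implies

$$|\mu(F(t_v))|\le C\varepsilon\|\mu\|+e^{Cn\mathcal L}\max_k|\mu(F(k))|.$$

The right side is the support function of the closed convex set

$$\Big\{w+\sum_kc_kF(k):\ \|w\|\le C\varepsilon,\ \sum_k|c_k|\le e^{Cn\mathcal L}\Big\}.$$

By Hahn–Banach separation, $F(t_v)$ belongs to this set. By (a) and (13), the real centers $x_1,\dots,x_n$ thus approximate every leaf packet with error $CK^9\varepsilon\le\delta$ and coefficient sum at most $Ce^{Cn\mathcal L}$. Estimate (15) gives the bounds required in Step 1. ∎

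## C Proof of Theorem 4.3 and Corollary 4.4

We write $O(\nu^\infty)$ for a quantity that is $O(\nu^q)$ for every $q$.

**Step 1.** We begin with the uniform grid. Put $N=T/\nu$, and define $f$ by $\widehat f=\widehat u_\nu\mathbf 1_{\{|\xi|\le N\}}$. By (3), a large constant $T$ gives $\|f-u_\nu\|_2\le\gamma\sqrt\nu/2$.

Let $\ell=\sqrt L/N$, $g_\ell=g(\cdot/\ell)$, and $\widehat q=\widehat f/\widehat g_\ell$. Set $c_k=N^{-d}q(k/N)$ for $k\in\mathbb Z^d$. The sum $\sum_kc_kg_\ell(\cdot-k/N)$ has Fourier transform

$$\widehat g_\ell(\xi)\sum_{j\in\mathbb Z^d}\widehat q(\xi+2\pi Nj).$$

For $|\xi|\le N$ and $j\ne0$, we have $\widehat g_\ell(\xi+2\pi Nj)/\widehat g_\ell(\xi)\le\nu^{13|j|^2}$. Hence the sum differs from $f$ by $O(\nu^{13})$ in $L^2$. Parseval's identity gives

$$\sum_kc_k^2=N^{-d}\|q\|_2^2\le CN^{-d}\ell^{-2d}\nu^{-1}.$$

Keep only the $O(\nu^{-d})$ centers in a fixed cube containing the unit neighborhood of $\Omega$. This changes the sum by $O(\nu^\infty)$ on $\Omega$. The Gram matrix has row sums at most $C(N\ell)^d$, so the squared RKHS norm is at most $C\ell^{-d}\nu^{-1}\le\nu^{-2d}$. This proves part 1.

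**Step 2.** For part 2, we expand in wave packets. All estimates below are uniform in $K$. It suffices to prove the result for small $\theta$, with $\theta$ replaced by $C(d)\theta$ in the conclusion. Put

$$\ell=K\nu,\qquad H=\nu^{-\theta},\qquad f(y)=u_\nu(\ell y).$$

Note that $K\ell\le1$.

Choose $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For $a\in\mathbb Z^d$, let $f_a(y)=f(a+y)\chi(y)/g(y)$. Only $O(\ell^{-d})$ of these functions are nonzero, and we discard the other indices. Poisson summation gives

$$\sum_{k\in\mathbb Z^d}f_a(y+2\pi Hk)=(2\pi H)^{-d}\sum_{b\in H^{-1}\mathbb Z^d}\widehat f_a(b)e^{ib\cdot y}.$$

The terms with $k\ne0$ are supported in $|y|\ge H$. Multiplying by $g(y)$, translating, and summing over $a$, we obtain

$$f=(2\pi H)^{-d}\sum_{a,b}\widehat f_a(b)\Phi_{a+ib}+O(\nu^\infty)\qquad\text{in }C^2(\mathbb R^d).\tag{17}$$

On $[-1,1]^d$, the function $\sigma_a(y)=\phi(\ell(a+y))/\nu$ satisfies

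$$\nabla\sigma_a=K\nabla\phi(\ell a)+O(1),\qquad\partial^\alpha\sigma_a=O(1)\quad(|\alpha|\ge2).\tag{18}$$

Call $a$ *near* if $|\phi(\ell a)|\le C_2\ell$, and *far* otherwise. Choose $C_2$ so that $|\sigma_a|\ge K$ on the cube for far $a$.

For far $a$, the decay in (C1) absorbs all powers of $K$ produced by the chain rule. Every derivative of $f_a$ is then uniformly bounded, and $|\widehat f_a(b)|\le C_q(1+|b|)^{-q}$ for all $q$.

For near $a$, we have $|\nabla\phi(\ell a)|\ge c$. Let $n_a$ be the unit vector in this direction, and $b_\perp$ the component of $b$ orthogonal to it. In orthonormal coordinates with last axis $n_a$, (18) gives $|\partial^\alpha f_a|\le C_\alpha K^{\alpha_d}$. Hence

$$|\widehat f_a(b)|\le C_q(1+|b_\perp|+|b|/K)^{-q}.$$

Let $Z$ consist of the points $a+ib$ in (17) for which either $a$ is far and $|b|\le H$, or $a$ is near, $|b_\perp|\le H$ and $|b|\le HK$. Since $\|\Phi_{a+ib}\|_{C^2}\le C(1+|b|)^2$, the terms outside $Z$ contribute $O(\nu^\infty)$ in $C^2$. The remaining coefficients are uniformly bounded.

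**Step 3.** We verify the covering condition of Proposition 4.5. Let $1\le R\le HK$, so that $R\ell\le H$.

The far indices are covered by $C(H/(R\ell))^d$ balls of radius $R$, and their frequencies by $CH^d$ such balls.

The near indices lie within distance $O(1)$ of a fixed compact piece of $\{\phi=0\}$, dilated by $1/\ell$. They are covered by $C(H/(R\ell))^{d-1}$ balls of radius $R$. Within each ball, $n_a$ varies by $O(R\ell)$. The corresponding frequencies therefore lie within distance

$$H+CHKR\ell\le CHR$$

of one segment of length $2HK$. They are covered by $CH^d(1+K/R)\le CH^{d+1}K/R$ balls of radius $R$.

Since $K\le1/\ell$, the whole set $Z$ is covered by $CH^{2d}(R\ell)^{-d}$ balls of radius $R$. A unit ball contains $O(H^d)$ points of $Z$. Because $d\ge2$, Proposition 4.5 applies with

$$S=CH^{3d}\ell^{-d}$$

and with $HK$ in place of $K$.

Choose $\delta$ to be a sufficiently high fixed power of $\nu$, and substitute the resulting approximations into the retained part of (17). Take real parts and return to $x=\ell y$, which multiplies the $C^2$ error by at most $\nu^{-2}$. We obtain $u\in\mathcal G_M(\ell^2I)$ with $\|u-u_\nu\|_{C^2}\le\nu^p$ and

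$$M\le\nu^{-C(d)\theta}\ell^{-d},\qquad\log\sum_j|c_j|\le\nu^{-C(d)\theta}K^2.$$

Every kernel translate has RKHS norm one, so the RKHS norm of $u$ is at most $\sum_j|c_j|$. This proves part 2.

**Step 4.** We deduce the corollary. Fix $\theta\in(0,1)$ and let $B'=\min(B,1/\nu)$. If $B'\ge\nu^{-\theta}$, apply part 2 with $K=(B'\nu^\theta)^{1/2}$ to get

$$M(\nu,B)\le\nu^{-d-\theta(1+d/2)}(B')^{-d/2}.$$

If $dL\le B'<\nu^{-\theta}$, part 1 gives the same bound. Since $\theta$ is arbitrary, Theorem 4.2(1) gives the first assertion. The second follows from Theorems 4.2(2) and 4.3(1).

Finally, by (3), approximating $u_0$ to error $O(\sqrt\nu)$ is equivalent to approximating $u_\nu$ to that order. This requires at least $c\nu^{-d/2}$ centers and is possible with $\nu^{-d/2-\theta}$, which proves the last assertion. ∎

## D Limitation and Discussion

The construction in Theorem 4.3(2) uses knowledge of the solution, and its centers are tightly clustered. We have not shown that testing the residual only at those centers would recover it. Its large RKHS norm, however, is unavoidable by Theorem 4.2(1).

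Curvature is an essential hypothesis of our proofs. The Burgers benchmark of Xu et al. (2025) has a standing straight shock and is not covered by Assumption 4.1. The lower bounds for arbitrary centers are also specific to one shared SE kernel, and do not address Matérn kernels or sums of kernels with different length-scales. Whether the factor $\nu^{o(1)}$ in Corollary 4.4 can be replaced by a power of $\log(1/\nu)$ remains open.
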